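# THE GROWTH OF THE ROSENTHAL CONSTANT UNDER FUNCTIONAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Xiao, and Wu (2013) proved a Rosenthal-type inequality for stationary causal processes with summable functional dependence measures. Their constant is of order $p^{3/2}/\log p$, while the optimal order for independent summands is $p/\log p$. We show that the best constant in their inequality is of order $p/\sqrt{\log p}$. When the leading term is expressed through a weighted $\ell^2$ norm of the tail sums of the dependence measures, its sharp coefficient is asymptotic to $p/(e\sqrt{8\log p})$. This value is attained by stop-loss claims on an autoregressive process. Under weighted summability of the $L^\infty$ dependence measures, we also obtain a Bennett-type inequality with the optimal power of the logarithm.

*Key words and phrases:* Bennett inequality, best constant, entropy method, functional dependence measure, nonlinear time series, Rosenthal inequality.

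## 1. Introduction

Moment inequalities become tail bounds when one optimizes over the order of the moment, so the growth of their constants matters. Let $X_1,X_2,\ldots$ be centered i.i.d. random variables, $S_n=X_1+\cdots+X_n$, and $p>2$. The inequality of Rosenthal (1970) reads

$$\|S_n\|_p\le b_p\max\{n^{1/2}\|X_1\|_2,\ n^{1/p}\|X_1\|_p\}.\tag{1.1}$$

Johnson, Schechtman, and Zinn (1985) found that the best $b_p$ is of order $p/\log p$. In fact $b_p\sim p/(e\log p)$; see Ibragimov and Sharakhmetov (2002) and Naimark and Ostrovsky (2004). This rate corresponds to the Poisson tail in the inequality of Bennett (1962). Hitczenko (1990) obtained the same order for martingales, and Pinelis (1994) gave martingale bounds with a free parameter.

Much less is known about these constants for time series. Rio (2009) and Merlevède and Peligrad (2013) treated stationary sequences under projective conditions. Under functional dependence, the tail bounds of Wu and Wu (2016), Zhang and Wu (2017), and Jirak (2026) concern the roles of $n$ and of the decay of dependence, and their constants depend on $p$ in an unspecified way. Durmus et al. (2023) tracked $p$ for Markov chains. For bounded functions of uniformly ergodic chains, their remainder terms grow like $p\log p$.

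We work with centered processes

$$X_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i),\tag{1.2}$$

where the $\varepsilon_i$ are i.i.d. For a function $Y$ of the innovations, $Y^{(i)}$ is obtained by replacing $\varepsilon_i$ with an independent copy $\varepsilon_i'$. Following Wu (2005), put

$$\theta_{j,p}=\|X_j-X_j^{(0)}\|_p,\qquad \Theta_{m,p}=\sum_{j\ge m}\theta_{j,p}.$$

We always assume $\Theta_{0,p}<\infty$. The process has *memory $m$* if $X_i$ is a function of $\varepsilon_{i-m+1},\ldots,\varepsilon_i$. Write $S_n^*=\max_{i\le n}|S_i|$ and

$$u_j=n^{1/2}\theta_{j,2},\quad w_j=n^{1/p}\min(j+1,n)^{1/2-1/p}\theta_{j,p},\quad U_n=\sum_{j\ge0}u_j,\quad W_n=\sum_{j\ge0}w_j.$$

Let $B_p$ be the least constant such that, for all $n$ and all such processes,

$$\|S_n^*\|_p\le B_p\max(U_n,W_n).\tag{1.3}$$

Theorem 1 of Liu, Xiao, and Wu (2013) gives $B_p=O(p^{3/2}/\log p)$. In their bound the $L^2$ terms have the classical coefficient $p/\log p$, but the weighted sum of the $\theta_{j,p}$ carries a further factor $(p-1)^{1/2}$. Is this factor a cost of dependence, or can the classical order be recovered? To our knowledge the question has not been considered.

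It turns out that neither order is the right one: $B_p$ is of order $p/\sqrt{\log p}$. Heuristically, the extremal sums in (1.1) consist of about $p/\log p$ rare jumps. Under dependence each jump can be replaced by an excursion of a moving average, of height $\sqrt{\log p}$ standard deviations.

Section 2 establishes this order and its dependence on the memory. Section 3 contains the main result, an inequality with an asymptotically exact leading coefficient. Section 4 deals with tail probabilities.

## 2. A Rosenthal-type Inequality

The letters $C$ and $c$ stand for positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Intervals are intervals of integers.

We use the decomposition by lags of Liu, Xiao, and Wu (2013). Put $X_{k,j}=\mathbb E(X_k|\varepsilon_{k-j},\ldots,\varepsilon_k)$, $X_{k,-1}=0$, and $\xi_{k,j}=X_{k,j}-X_{k,j-1}$. Then $X_k=\sum_{j\ge0}\xi_{k,j}$ and $\|\xi_{k,j}\|_q\le\theta_{j,q}$, so $\|X_k\|_q\le\Theta_{0,q}$. For fixed $j$, the $\xi_{k,j}$ are martingale differences when $k$ is read backwards.

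Let $Z(I)$ and $Z_j(I)$ be the maxima of $|\sum_{k\in J}X_k|$ and $|\sum_{k\in J}\xi_{k,j}|$ over subintervals $J$ of $I$. Abbreviate $Z_n=Z([1,n])$ and $Z_{n,j}=Z_j([1,n])$, so that $S_n^*\le Z_n\le\sum_jZ_{n,j}$. Rio (2009) showed that $\|\sum d_k\|_q^2\le(q-1)\sum\|d_k\|_q^2$ for martingale differences and $q\ge2$. With the Doob and triangle inequalities, this gives

$$\|Z_{m,j}\|_q\le4\{m\min(m,q)\}^{1/2}\theta_{j,q}.\tag{2.1}$$

We also need Corollaries 1 and 2 of Latała (1997): for i.i.d. $\zeta_i$ and $\nu\ge2$,

$$\Big\|\sum_{i=1}^N\zeta_i\Big\|_\nu\le C\sup_{q_0\le q\le\nu}\frac\nu q\Big(\frac N\nu\Big)^{1/q}\|\zeta_1\|_q.\tag{2.2}$$

Here $q_0=1$ if $\zeta_1\ge0$, and $q_0=2$ if $\zeta_1$ is symmetric or, by symmetrization, centered.

**Theorem 1.** *For $p>2$, $n\ge1$, and $1\le L\le p$,*

$$\|S_n^*\|_p\le C\Big[p^{1/2}e^LU_n+\frac pL\sum_{j\ge0}\min(j+1,L)^{1/2}w_j\Big].\tag{2.3}$$

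The choice $L=\max(1,\frac14\log p)$ yields

$$\|S_n^*\|_p\le\frac{Cp}{\log p}\Big[U_n+\sum_{j\ge0}\min(j+1,\log p)^{1/2}w_j\Big].\tag{2.4}$$

Thus $(p-1)^{1/2}$ can be replaced by $\min(j+1,\log p)^{1/2}$. The new factor is optimal.

**Theorem 2.** *Let $p>2$.* (i) *We have $B_p\asymp p/\sqrt{\log p}$. The least constant in (1.3) for processes with memory $m$ satisfies*

$$B_p(m)\asymp\frac p{\log p}\min(m,\log p)^{1/2}.$$

(ii) *If $W_n$ in (1.3) is replaced by $\sum_j(j+1)^\beta w_j$ with $\beta\ge0$, then the least constant is of order $p(\log p)^{-\min(1,\,1/2+\beta)}$.*

In particular, the classical order is restored exactly when $\beta\ge1/2$.

**Proof of Theorem 1.** For $j\ge n$, (2.1) gives $\|Z_{n,j}\|_p\le4\min(n,p)^{1/2}w_j$. This suffices, since $\min(n,p)^{1/2}\le(p/L)\min(j+1,L)^{1/2}$.

Let $j<n$. Partition $\mathbb Z$ into *$j$-blocks* of length $j+1$, one of which starts at $1$. The number that meet $[1,n]$ is $N_j\le2n/(j+1)$. For a $j$-block $B$, put $Y_B=\sum_{k\in B}\xi_{k,j}$ and $R_B=Z_j(B)\ge|Y_B|$. Both depend only on the innovations in the *window* $B^+$, the union of $B$ and the preceding $j$-block. Hence alternate blocks give i.i.d. variables.

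For $2\le q\le p$, define $t$ by $1/q=t/2+(1-t)/p$. The Hölder inequality and (2.1) give

$$\Big(\frac n{j+1}\Big)^{1/q}(j+1)^{1/2}\theta_{j,q}\le u_j^tw_j^{1-t},\qquad N_j^{1/q}\|R_B\|_q\le6\min(j+1,q)^{1/2}u_j^tw_j^{1-t}.\tag{2.5}$$

A sum over an interval consists of full blocks and at most two incomplete ones. Bound the latter using $\|\max_BR_B\|_p\le N_j^{1/p}\|R_B\|_p$. Apply the Doob inequality and (2.2) to the odd and the even blocks separately. This gives

$$\|Z_{n,j}\|_p\le C\sup_{2\le q\le p}\frac{p^{1-1/q}}q\min(j+1,q)^{1/2}u_j^tw_j^{1-t}.$$

Let $b=\min(j+1,L)^{1/2}$ and $M_j=\max(p^{1/2}e^Lu_j,\ pbw_j/L)$. Since $2/q-2/p\le t\le2/q$ and $b\le L\le p$, the expression under the supremum is at most

$$M_j\frac{\min(j+1,q)^{1/2}}q\,\frac Lb\,e^{-tL}\le e^2M_j\max\Big\{\frac Lq,\Big(\frac Lq\Big)^{1/2}\Big\}e^{-2L/q}\le e^2M_j.$$

Summation over $j$ proves (2.3). $\square$

**Proof of Theorem 2.** The upper bounds follow from (2.4). For the lower bounds put $L=\max(1,\log p)$. As $B_p(m)$ is nondecreasing in $m$ and at most $B_p$, it is enough to consider $m\le L$.

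Take Bernoulli innovations with success probability $\delta=e^{-2L/m}/4\ge e^{-4L/m}$. Let $Y_k=\sum_{j=0}^{m-1}\varepsilon_{k-j}$ and

$$X_k=(Y_k-m/2)_+-\mathbb E(Y_k-m/2)_+,\qquad n=\lceil pm/L\rceil.$$

Then $\mathbb P(Y_k>m/2)\le2^m\delta^{m/2}=e^{-L}$. For $j<m$ we therefore have $\theta_{j,\infty}\le1$ and $\theta_{j,2}^2\le2e^{-L}$, whence $\max(U_n,W_n)\le2m^{3/2}$. If all $n+m-1\le2n$ relevant innovations equal $1$, then $S_n\ge nm/4$. Thus

$$\mathbb P\{S_n\ge pm^2/(4L)\}\ge\delta^{2n}\ge e^{-16p},\tag{2.6}$$

and $\|S_n\|_p\ge cpm^2/L$. This proves (i). For (ii), note that $\sum_j(j+1)^\beta w_j\le2m^{3/2+\beta}$. Take $m=\lfloor L\rfloor$ if $\beta\le1/2$, and $m=1$ otherwise. $\square$

## 3. The Leading Constant

The leading term can be controlled by a quantity that is essentially smaller than $W_n$, namely

$$V_n=\Big\{\sum_{d=1}^n(n/d)^{2/p}\Theta_{d-1,p}^2\Big\}^{1/2}\le(1-2/p)^{-1/2}W_n.\tag{3.1}$$

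The bound in (3.1) is the Minkowski inequality. The unweighted sum of the $\Theta_{d,p}^2$ appears in the martingale approximation of Wu (2007).

**Theorem 3.** (i) *For every $\epsilon>0$ there are $\eta>0$ and $p_0$ such that, for all $p\ge p_0$, all $n$, and all centered processes (1.2) with $\Theta_{0,p}<\infty$,*

$$\|S_n^*\|_p\le\frac{(1+\epsilon)p}{e\sqrt{8\log p}}\,V_n+p^{1-\eta}(U_n+W_n).\tag{3.2}$$

(ii) *There are processes and sample sizes, depending on $p$, such that $U_n+W_n=O(V_n)$ and $\|S_n\|_p\sim pV_n/(e\sqrt{8\log p})$ as $p\to\infty$.*

(iii) *The constant in (1.3) satisfies*

$$\frac1{e\sqrt{12}}\le\liminf_{p\to\infty}\frac{B_p\sqrt{\log p}}p\le\limsup_{p\to\infty}\frac{B_p\sqrt{\log p}}p\le\frac1{e\sqrt8}.$$

By (ii), the leading constant in (3.2) cannot be lowered, even if $p^{1-\eta}$ is replaced by any $o(p/\sqrt{\log p})$. We do not determine the limit in (iii).

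The triangle inequality over lags is too crude for (3.2), so all lags must be treated together. We need two lemmas. The first rests on the exponential supermartingale of Bercu and Touati (2008).

**Lemma 1.** *Let $d_1,\ldots,d_m$ be martingale differences for a filtration $(\mathcal G_k)$, with $\sigma^2=\sum\mathbb Ed_k^2<\infty$. Put $a_k=d_k^2+\mathbb E(d_k^2|\mathcal G_{k-1})$. For $\mu>0$ let*

$$D=\max_J\Big(\Big|\sum_{k\in J}d_k\Big|-\mu\sum_{k\in J}a_k\Big),$$

*where $J$ runs over the subintervals of $[1,m]$, including the empty one. Then $\mathbb P(\mu D>x)\le(4+6\mu^2\sigma^2)e^{-x}$ for $x>0$.*

**Proof.** Put $\zeta_k=\sum_{i\le k}(\mu d_i-\mu^2a_i)$, $\nu_k=-\min_{0\le i\le k}\zeta_i$, and $H_k=e^{\zeta_k+\nu_k}$. From $e^{x-x^2/2}\le1+x+x^2/2$ we get $\mathbb E(e^{\zeta_k-\zeta_{k-1}}|\mathcal G_{k-1})\le1$. Since $H_k=1$ whenever $\nu_k>\nu_{k-1}$,

$$H_k\le H_{k-1}e^{\zeta_k-\zeta_{k-1}}+\nu_k-\nu_{k-1}.$$

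So $H_k-\nu_k$ is a supermartingale. Optional stopping and the Doob inequality give

$$e^x\,\mathbb P(\max_kH_k>e^x)\le1+\mathbb E\nu_m\le1+2\mu\sigma+2\mu^2\sigma^2.$$

Apply this also to $-d_k$. $\square$

The second lemma produces the number $8$. It adapts the entropy proof of the bounded differences inequality to rare events and to differences that are bounded only in $L^p$. Write $\operatorname{Ent}G=\mathbb EG\log(G/\mathbb EG)$ and $\phi(x,b)=x\log(x/b)-x+b$. We use the following standard facts; see Chapter 4 of Boucheron, Lugosi, and Massart (2013).

- We have $\operatorname{Ent}G=\min_{b>0}\mathbb E\phi(G,b)$, and $\operatorname{Ent}G\ge\mathbb EG\varphi$ whenever $\mathbb Ee^\varphi\le1$.
- For a function of independent variables, $\operatorname{Ent}G\le\sum_i\mathbb E\operatorname{Ent}_iG$. The subscript $i$ means that all variables except the $i$th are held fixed.
- For independent $\sigma$-fields $\mathcal H_k$, $\sum_k\operatorname{Ent}\mathbb E(G|\mathcal H_k)\le\operatorname{Ent}G$.

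**Lemma 2.** *For $0<\gamma<1$ there are $\kappa>0$ and $C_\gamma$ with the following property. Let $Y$ be a function of finitely many innovations with $0\le Y\le H$, where $1\le H\le\kappa p$. Suppose that $\pi,v>0$ satisfy*

$$\mathbb P(Y>0)\le\pi\le\kappa,\qquad\pi^{-2/p}\sum_i\|Y-Y^{(i)}\|_p^2\le v^2,\qquad\log\frac1\pi\ge(1+\gamma)\frac{v^2}8.$$

*Then $\mathbb E(e^Y\mathbf 1_{Y>0})\le C_\gamma He^{4v}\pi$.*

**Proof.** Put $\ell=\log(1/\pi)$, $F=e^Y$, and $G=h(F)$, where $h(x)=x-2+1/x+\pi$. For $x\ge1$ we have $0\le h'\le1$ and $x-2\le h(x)\le x$. Fix $i$ and all variables but the $i$th. Let $b=\mathbb E_iF$ and $c_i^p=\mathbb E_i|Y-Y^{(i)}|^p$, where $\mathbb E_i$ also averages over $\varepsilon_i'$. We choose $b_0$ large and then $\kappa$ small, both depending only on $\gamma$. Note that $p\ge1/\kappa$.

*Case 1: $b\ge b_0$.* If $x\ge\sqrt b$, then

$$\phi(h(x),h(b))=\int_b^x\{h(x)-h(y)\}\frac{h'(y)}{h(y)}\,dy\le\frac{\phi(x,b)}{1-2/\sqrt b}.$$

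If $1\le x<\sqrt b$, the left side is at most $b$, while $\phi(x,b)\ge\phi(\sqrt b,b)\sim b$ as $b\to\infty$. Hence $\operatorname{Ent}_iG\le(1+o(1))\operatorname{Ent}_iF$ as $b_0\to\infty$.

Any random variable $\zeta$, with independent copy $\zeta'$ and $\Delta=\|\zeta-\zeta'\|_p$, satisfies

$$(\operatorname{var}\zeta)^{1/2}\le\{\tfrac12p^{2/p}+2(2/p)^{1/2-1/p}\}\Delta.\tag{3.3}$$

Indeed, its quantiles of orders $1/p$ and $1-1/p$ differ by at most $p^{2/p}\Delta$, so clipping at these quantiles gives the first term. The remainder vanishes outside an event of probability $2/p$. It is bounded by $|\zeta-\operatorname{med}\zeta|$, whose $L^p$ norm is at most $2\Delta$. This gives the second term.

Now $\operatorname{Ent}_iF=b\int_0^1t\operatorname{var}_t(Y)\,dt$, where $\operatorname{var}_t$ refers to the law of $\varepsilon_i$ tilted by $e^{tY}$. The tilting density is at most $e^H$, so (3.3) applies with $\Delta\le e^{2\kappa}c_i$. Since $b\le\mathbb E_iG+2$, our choice of constants yields

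$$\operatorname{Ent}_iG\le(1+\gamma/4)c_i^2\,\mathbb E_iG/8.$$

As $\pi\le G\le e^H$, the Hölder inequality gives

$$\mathbb E(c_i^2G)\le\|Y-Y^{(i)}\|_p^2(e^H/\pi)^{2/p}\,\mathbb EG.$$

Thus Case 1 contributes at most $(1+\gamma/3)v^2\mathbb EG/8$ to $\sum_i\mathbb E\operatorname{Ent}_iG$.

*Case 2: $b<b_0$.* Use $\phi(x,y)\le C\{1+\log_+(x/y)\}(\sqrt x-\sqrt y)^2$ with $y=(\mathbb E_i\sqrt G)^2\ge\pi$. The derivative of $\sqrt G=\{\pi+4\sinh^2(Y/2)\}^{1/2}$ with respect to $Y$ lies in $[0,\sqrt F]$. Therefore

$$\operatorname{Ent}_iG\le C(H+\ell)\operatorname{var}_i\sqrt G\le C(H+\ell)\,\mathbb E_i\{(Y-Y^{(i)})^2F\mathbf 1_{Y>0}\}.$$

In this case $Y^{(i)}\le\log(2b_0)$ with conditional probability at least $1/2$. Hence

$$\mathbb P\{b<b_0,\ Y>\log(2b_0)+ev\}\le2\mathbb P(Y-Y^{(i)}>ev)\le2\pi e^{-p}.$$

It follows that $F\mathbf 1_{Y>0,\,b<b_0}$, which is bounded by $e^H$, has mean at most $4b_0e^{ev}\pi$. By the Hölder inequality again, Case 2 contributes at most $C_\gamma(H+\ell)v^2e^{ev}\pi$.

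Finally, take $\varphi=\ell-\log2$ on $\{Y>0\}$ and $\varphi=-\log2$ elsewhere. Then $\operatorname{Ent}G\ge(\ell-\log2)\mathbb EG-\ell\pi$. Comparing the bounds, and using $v^2/8\le\ell/(1+\gamma)$ and $\ell\ge\log(1/\kappa)$, we get

$$\tfrac14\gamma\ell\,\mathbb EG\le\ell\pi+C_\gamma(H+\ell)v^2e^{ev}\pi.$$

The lemma follows because $F\le G+2$. $\square$

**Proof of Theorem 3(i).** Let $0<\epsilon<1$. Put $r'=1+\epsilon/8$, let $r$ be the conjugate exponent, and set $\eta=\epsilon/(160r)$. Write $\omega_j=u_j+w_j$ and $\omega=U_n+W_n$. Lags with $\omega_j=0$ are ignored. By homogeneity, and since $\epsilon$ is arbitrary, it suffices to show that

$$V_n^2\le8(1-\epsilon)\log p\quad\text{and}\quad\omega\le p^\eta\tag{3.4}$$

imply $\|Z_n\|_p\le(1+o(1))p/e$. Here and below $p\to\infty$, and all estimates are uniform in $n$ and in the process. Set

$$A=p^\eta,\qquad T=p^{3\eta},\qquad K=p^{5\eta},\qquad N=\lfloor p^{1-4\eta}\rfloor.$$

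*Step 1: reduction to finite memory.* If $n\le N$, then (2.1) gives $\|Z_n\|_p\le4\sqrt{pN}\,\omega=o(p)$. Otherwise let $m=\lceil n/N\rceil\le2n/N$. For $j\ge m$ we have $\sqrt n\,\theta_{j,p}\le\sqrt Nw_j$, so $\sum_{j\ge m}\|Z_{n,j}\|_p=o(p)$ in the same way. We may therefore replace $X_k$ by $X_{k,m-1}$, whose dependence measures are still bounded by the $\theta_{j,q}$. From now on $0\le j<m$.

*Step 2: one interval of length $m$.* We claim that

$$\mathbb E\exp\{\min(Z_m,T)\}\le p.\tag{3.5}$$

Let $a_{k,j}=\xi_{k,j}^2+\mathbb E(\xi_{k,j}^2|\varepsilon_i,\ i>k-j)$. This is a function of $\varepsilon_{k-j},\ldots,\varepsilon_k$. Apply Lemma 1 to $\xi_{m,j},\ldots,\xi_{1,j}$ with $\mu=K/\omega_j$, so that $\mu\sigma\le K$. The resulting variable $D_j$ satisfies $\|D_j\|_{2T}\le C(T+\log K)\omega_j/K$. Put $D=\sum_jD_j$ and $\Gamma_k=K\sum_ja_{k,j}/\omega_j$. Then $\|D\|_{2T}=o(1)$, and

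$$Z(I)\le D+\sum_{k\in I}\Gamma_k\qquad\text{for all } I\subset[1,m].$$

Also $\|\max_{k\le m}|X_k|\|_p\le n^{1/p}\Theta_{0,p}\le V_n$. Hence the event $\Omega_0=\{D\le1,\ \max_{k\le m}|X_k|\le eV_n\}$ has probability at least $1-2e^{-2T}$.

For $0\le s\le1$ define

$$\Phi_k=\exp[\min\{sZ((k,m]),T\}],\qquad f_{k,j}=\mathbb E(\Phi_k|\varepsilon_{k-j},\ldots,\varepsilon_k),\qquad\delta(s)=\frac1N+\mathbb E(\Phi_0-A)_+.$$

Let $\tau$ be the first $k$ with $\Gamma_1+\cdots+\Gamma_k>1$. On $\Omega_0$, every $k\le\min(\tau,m)$ satisfies $Z([1,k])\le2+eV_n\le\log A$, and so $\Phi_0\le A\Phi_k$. If $\tau>m$, this gives $\Phi_0\le A$. If $\tau\le m$, it gives $\Phi_0\le A\sum_{k\le\tau}\Gamma_k\Phi_k$. Consequently

$$\delta(s)\le\frac2N+AK\sum_j\frac1{\omega_j}\sum_{k=1}^m\mathbb E(a_{k,j}f_{k,j}).\tag{3.6}$$

Suppose that $\delta=\delta(s)\le p^{-1+\epsilon/4}$. We show that then $\delta\le p^{-1+\epsilon/8}$.

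First, large values of $f_{k,j}$ are rare. Put $\psi=1+(\Phi_0-A)_+$ and $g_k=\mathbb E(\psi|\varepsilon_{k-j},\ldots,\varepsilon_k)$. Since $\Phi_k\le\Phi_0$, the event $f_{k,j}>2A$ implies $g_k>A+1$. Its probability is at most $\mathbb E(\psi-1)$. It is also at most $\operatorname{Ent}g_k$, because $1\le\mathbb Eg_k\le2$ and $A$ is large.

For $k$ in one residue class modulo $j+1$, the conditioning $\sigma$-fields are independent. The corresponding entropies therefore sum to at most

$$\operatorname{Ent}\psi\le\mathbb E\psi\log\psi\le(T+1)\mathbb E(\psi-1).$$

With $\pi_{k,j}=\max\{\mathbb P(f_{k,j}>2A),(j+1)/n\}$, we obtain

$$\pi_{k,j}\le2\delta,\qquad\sum_{k=1}^m\pi_{k,j}\le2T(j+1)\delta.\tag{3.7}$$

Second, $\log f_{k,j}$ has small differences. For $k-j\le i\le k$,

$$|\log\Phi_k-\log\Phi_k^{(i)}|\le\Delta:=\sum_{t>k}|X_t-X_t^{(i)}|,\qquad\|\Delta\|_p\le\Theta_{k-i,p}.$$

Let $\mathcal H=\sigma(\varepsilon_{k-j},\ldots,\varepsilon_k,\varepsilon_i')$. The Jensen inequality for the conditional density $\Phi_k/f_{k,j}\le e^T$ gives

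$$\log f_{k,j}-\log f_{k,j}^{(i)}\le\mathbb E(\Delta\Phi_k/f_{k,j}|\mathcal H)\le\{e^T\mathbb E(\Delta^p|\mathcal H)\}^{1/p}.$$

The same bound holds for the opposite difference. Since $\pi_{k,j}\ge(j+1)/n$, the variable $Y=r'\log_+\{f_{k,j}/(2A)\}$ satisfies

$$\pi_{k,j}^{-2/p}\sum_i\|Y-Y^{(i)}\|_p^2\le r'^2e^{2T/p}V_n^2\le v^2:=8(1-2\epsilon/3)\log p.$$

By (3.7), $\log(1/\pi_{k,j})\ge(1-\epsilon/3)\log p$. Lemma 2 applies with $\gamma=\epsilon/3$ and $H=2T$, and yields

$$\|f_{k,j}\mathbf 1_{f_{k,j}>2A}\|_{r'}\le2p^{5\eta}\pi_{k,j}^{1/r'}.$$

Now $\mathbb Ea_{k,j}\le2\theta_{j,2}^2$ and $\|a_{k,j}\|_r\le2\theta_{j,2r}^2$. The Hölder inequality and (3.7) give

$$\sum_{k=1}^m\mathbb E(a_{k,j}f_{k,j})\le4Am\theta_{j,2}^2+Cp^{8\eta}\theta_{j,2r}^2m^{1/r}\{(j+1)\delta\}^{1/r'}\le Cp^{8\eta}\omega_j^2N^{-1/r}\delta^{1/r'}.$$

The last step uses the first part of (2.5) with $q=2r$, together with $m\le2n/N$ and $\delta\ge1/N$. Substitution into (3.6) gives $\delta\le Cp^{15\eta}N^{-1/r}\delta^{1/r'}$. Hence

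$$\delta\le2C^rp^{-1+19\eta r}\le p^{-1+\epsilon/8}.$$

Thus the continuous function $\delta(s)$ takes no value in $(p^{-1+\epsilon/8},p^{-1+\epsilon/4}]$. As $\delta(0)=1/N$ lies below this interval, so does $\delta(1)$. This proves (3.5).

*Step 3: the whole sample.* We clip the block sums and apply the stopping argument of Hoffmann-Jørgensen (1974). Clipped block sums with localized windows are also used by Li and Wu (2026).

For a $j$-block $B$, put $t_j=6e\sqrt T\omega_j$, $\bar Y_B=Y_B\mathbf 1_{|Y_B|\le t_j}$, and $\check Y_B=|Y_B-\bar Y_B|$. For $1\le q\le T$, (2.5) gives

$$N_j\mathbb E\check Y_B^q\le t_j^{q-T}N_j\mathbb E|Y_B|^T\le t_j^qe^{-T}.$$

Using (2.5) directly for $q\ge T$, we find that $q^{-1}N_j^{1/q}\|\check Y_B\|_q\le C\omega_j/\sqrt T$ for all $1\le q\le p$. Let

$$Q=\sum_j\Big(\sum_B\check Y_B+3\max_BR_B\Big),$$

where $B$ runs over the $j$-blocks that meet $[1,n]$. By (2.2) and (2.5),

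$$\|Q\|_\nu\le C\nu\omega/\sqrt T=o(\nu),\qquad T\le\nu\le p.\tag{3.8}$$

For $I\subset[1,n]$ define

$$\Sigma(I)=\max_{J\subset I}\Big|\sum_j\sum_{B:\,B^+\subset J}\bar Y_B\Big|,$$

the maximum being over subintervals. This variable depends only on the innovations in $I$. For each $j$, at most three $j$-blocks meet $J$ without having their window in $J$. Hence $|Z(I)-\Sigma(I)|\le Q$.

Each integer lies in two windows for each $j$. Put $z=2\sum_jt_j=o(T)$. Then adding an endpoint to $I$ increases $\Sigma(I)$ by at most $z$, and $\Sigma(I\cup I')\le\Sigma(I)+\Sigma(I')+z$ for adjacent intervals.

Let $I$ have length at most $m$. By (3.5) and (3.8),

$$\mathbb P\{\Sigma(I)>y\}\le\rho:=2pe^{-T},\qquad y:=T+e\|Q\|_T=(1+o(1))T.$$

Stop when $\Sigma$ of an initial segment of $I$ first exceeds $y$. Its value is then at most $y+z$, and the remaining innovations are independent of the stopped segment. Induction gives

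$$\mathbb P\{\Sigma(I)>k(y+2z)\}\le\rho^k,\qquad k\ge1.$$

Define $\lambda$ by $e^{\lambda(y+2z)}=1/(2\rho)$. Then $\lambda=1-o(1)$ and $\mathbb Ee^{\lambda\Sigma(I)}\le1/\rho\le e^T$.

Split $[1,n]$ into at most $N$ such intervals. By independence,

$$\mathbb Ee^{\lambda\Sigma([1,n])}\le e^{N(T+z)}=e^{o(p)}.$$

Since $x^p\le\{p/(e\lambda)\}^pe^{\lambda x}$ for $x\ge0$, we get $\|\Sigma([1,n])\|_p\le(1+o(1))p/e$. Together with (3.8), this completes the proof. $\square$

The upper bound in (iii) follows from (i) and (3.1). The next example proves the remaining assertions. Li and Wu (2026) used moving averages switched on above a high level for a different purpose, namely to obstruct strong approximation at a fixed $p$.

**Example 1.** (Stop-loss claims) Let the $\varepsilon_i$ be symmetric signs, and let $\varphi(s)$ be either $e^{-s}$ or $(1-\sqrt s)_+$. Put $m=\lceil p\rceil$, $a_j=\varphi(j/m)$, and $Y_k=\sum_{j\ge0}a_j\varepsilon_{k-j}$. With $|a|_1$ and $|a|_2$ denoting the $\ell^1$ and $\ell^2$ norms, set

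$$t=\sqrt{2\log p}\,|a|_2,\qquad u=\frac{2t}{|a|_1},\qquad n=\Big\lceil\frac{2p}{u^2}\Big\rceil,\qquad X_k=(Y_k-t)_+-\mathbb E(Y_k-t)_+.$$

Then $u\to0$, $n\asymp pm/\log p$, and $n^{1/p}\to1$. The Hoeffding inequality gives $\mathbb P(Y_k>t)\le1/p$. Hence $\theta_{j,p}\le2a_j$ and $\theta_{j,2}\le2a_j\sqrt{2/p}$. Write $\bar\varphi(s)=\int_s^\infty\varphi$, and take norms of functions on $(0,\infty)$. We obtain

$$U_n=o(m^{3/2}),\qquad V_n\le(2+o(1))m^{3/2}\|\bar\varphi\|_2,\qquad W_n\le(2+o(1))m^{3/2}\int_0^\infty\sqrt s\,\varphi(s)\,ds.$$

Let $\Lambda=\prod_{i=1}^n(1+u\varepsilon_i)$. Since $\mathbb E(Y_k-t)_+\le|a|_2=o(t)$ and $n/m\to\infty$,

$$\mathbb E(\Lambda S_n)\ge\sum_{k=1}^n\Big(u\sum_{j<k}a_j-t-|a|_2\Big)=(1-o(1))nt.$$

For $1<s\le2$, the binomial series gives $\mathbb E(1+u\varepsilon_1)^s\le1+\binom s2u^2/(1-u^2)$. Therefore

$$\|\Lambda\|_{p/(p-1)}\le\exp\Big\{\frac{nu^2}{2(p-1)(1-u^2)}\Big\}=e+o(1).$$

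By the Hölder inequality,

$$\|S_n\|_p\ge(1-o(1))\frac{nt}e=(1-o(1))\frac{p\,m^{3/2}}{e\sqrt{8\log p}}\,\frac{\|\varphi\|_1^2}{\|\varphi\|_2}.\tag{3.9}$$

For $\varphi(s)=e^{-s}$, $Y_k$ is an AR(1) process and $\|\varphi\|_1^2=2\|\varphi\|_2\|\bar\varphi\|_2$. Comparing (3.9) with (3.2) shows that $V_n\sim2m^{3/2}\|\bar\varphi\|_2$ and that (3.9) is an asymptotic equality. This proves (ii).

For $\varphi(s)=(1-\sqrt s)_+$, we have $\|\varphi\|_1=1/3$ and $\|\varphi\|_2^2=\int\sqrt s\,\varphi(s)\,ds=1/6$. Then (3.9) gives the lower bound in (iii).

## 4. A Bennett-type Inequality

For bounded independent summands, the Bennett inequality gives tails of the form $\exp(-cx\log x)$. Under functional dependence, the power of the logarithm is set by the weight placed on the lags.

**Theorem 4.** *Let $1/2\le\alpha\le1$ and assume $0<M:=\sum_{j\ge0}(j+1)^\alpha\theta_{j,\infty}<\infty$. Then, for all $n$ and $x>0$,*

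$$\mathbb P(S_n^*\ge x)\le C\exp\Big[-c\min\Big\{\frac{x^2}{U_n^2},\ \frac xM\log^\alpha\Big(e+\frac{xM}{U_n^2}\Big)\Big\}\Big].\tag{4.1}$$

*With this definition of $M$, the power $\alpha$ of the logarithm cannot be increased, whatever the constants.*

**Proof.** Replace $w_j$ by $(j+1)^{1/2}\theta_{j,\infty}$. Then (2.5) holds with $t=2/q$, and $\sqrt n\,\theta_{j,p}\le w_j$ for $j\ge n$. The proof of Theorem 1 therefore gives

$$\|S_n^*\|_p\le C(p^{1/2}e^LU_n+pML^{-\alpha}),\qquad p>2,\quad1\le L\le p.\tag{4.2}$$

Choose

$$L=\max\{1,\tfrac14\log(xM/U_n^2)\},\qquad p=c_1\min(x^2e^{-2L}/U_n^2,\ xL^\alpha/M),$$

with $c_1\le1$ so small that the right side of (4.2) is at most $x/e$. Then $p$ is at least a constant multiple of the minimum in (4.1). It remains to bound the probability by $Ce^{-p}$.

This is trivial if $p\le2$. If $p>2$ and $p\ge L$, it follows from (4.2) and the Markov inequality. If $2<p<L$, then $M/x\le L$, and (2.1) with $q=2$ bounds the probability by

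$$32U_n^2/x^2=32e^{-4L}M/x\le32Le^{-4L}\le32e^{-p}.$$

For optimality, use the process in the proof of Theorem 2 with $L=\log p$, $m=\lfloor L\rfloor$, and $x=pm^2/(4L)$. There $1/2\le M\le m^{1+\alpha}$ and $U_n^2\le4m^3$. With a power $\alpha'>\alpha$ of the logarithm, the minimum in (4.1) would be much larger than $p$ as $p\to\infty$. This contradicts (2.6). $\square$
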